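# Exact Rates in Piecewise Constant Regression Via Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a piecewise constant function on $[0,1]^d$ can be recovered from $n$ noisy point evaluations when each sample location may depend on the earlier observations. For $d\ge2$, Castro, Willett and Nowak obtained squared $L_2$ error $n^{-1/(d-1+\epsilon)}$ for each fixed function with a cusp-free boundary. We determine the minimax risk over their whole class, without that condition. In the plane its exact order is $(\log n)^3/n$, and we find its dependence on the boundary size, the amplitude and the noise level up to absolute constants. The known lower bound $1/n$ is not attainable, even with constants that depend on the function. On the line, with at most $k\ge2$ jumps and noise variance $\sigma^2$, the minimax risk is asymptotic to $(k-1)\sigma^2(\log\log n)/n$. The planar strategy needs neither the sample size nor the boundary size in advance, and it also attains the rate $n^{-1/(d-1)}$ when $d\ge3$.

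## 1 Introduction

An active learner chooses each sample location after seeing the previous measurements. When the regression function is constant away from a small boundary set, this lets the learner spend most of its samples near that set. The difficulty is that the boundary must first be found, and parts of it may enclose very little volume or carry very small jumps.

Castro, Willett and Nowak [7] studied this problem for the class $\mathrm{PC}(\beta,M)$ of functions bounded by $M$ whose boundary set has box-counting dimension at most $d-1$, with size parameter $\beta$. For $d\ge2$ they deduced the lower bound $n^{-1/(d-1)}$ from work of Korostelev [16]. Their main result [7, Theorems 11 and 12] is a multi-step strategy with risk of polynomial order $n^{-1/(d-1+\epsilon)}$, for any $\epsilon>0$. That bound requires a cusp-free boundary and is not uniform over the class. They conjectured that the condition on the boundary can be dropped.

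We find the minimax risk $R_n$ of the full class. Our main result concerns images, that is, $d=2$:
$$R_n\asymp \beta^2\,\frac{M^2\log^2 n+\sigma^2\log^3 n}{n}. \tag{1}$$
The upper bound removes the loss $\epsilon$, the cusp-free condition and the non-uniformity. It confirms the conjecture in the sense of polynomial rates used in [7]. The lower bound shows that the rate $1/n$ itself cannot be reached, and that all three logarithms are needed. For $d=1$ and $\beta\ge2$ we also obtain the constant:
$$R_n=(1+o(1))\,(\lfloor\beta\rfloor-1)\,\frac{\sigma^2\log\log n}{n}. \tag{2}$$
As a by-product, the strategy behind (1) attains $n^{-1/(d-1)}$ for $d\ge3$. Logarithmic factors therefore occur only in dimensions one and two.

Other work on sequential design uses more structure or a different loss. Burnashev and Zigangirov [6] and Lan, Banerjee and Michailidis [17] locate a change point. Hall and Molchanov [12] follow a smooth fault line. Bull [5] obtains faster local sup-norm rates on the line under a detectability condition. Graf and Thuot [11] study the number of samples needed to locate several change points with given confidence. For equispaced samples on the line and a fixed number $k\ge2$ of jumps, the minimax rate is $(\log n)/n$; see Gao, Han and Zhang [9], who also find an iterated logarithm for monotone step functions.

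Several of our tools have earlier sources. Dividing effort between many shallow probes and a few deep ones is Levin's work investment strategy [10], and the same trade-off appears in the biased coin problem of Jamieson, Haas and Recht [15]. Re-measuring the locations that survive a screening is the idea of distilled sensing [13]. We also use random-sign priors [14], averaged likelihood ratios as in [8], sparse families of intervals as in [2], and a passage from Bayes risks to a single hard function as in [1]. The uniformly distributed sampling effort of Section 4.2 resembles the randomization of Bell and Cover [4].

Section 2 sets up the model. Section 3 states the lower bounds, and Section 4 gives strategies that match them. Section 5 lists some remaining questions. All proofs are in the appendices.

## 2 Problem Statement

We use the active learning model of [7].

**(A1)** The observations are $Y_i=f(\boldsymbol X_i)+W_i$, with $\boldsymbol X_i\in[0,1]^d$.

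**(A2)** Each $W_i$ is Gaussian with mean zero and variance $\sigma^2>0$, independent of $\boldsymbol X_i$, of the past and of the learner's random seed.

**(A3)** Each $\boldsymbol X_i$ is a measurable function of the earlier locations and observations and of the seed, whose law does not depend on $f$.

An *estimation strategy* with budget $n$ takes at most $n$ samples and returns a function $\hat f_n$. Its *transcript* consists of the seed, the locations and the observations. We write $P_f$ and $\mathbb E_f$ for the law of the transcript and the corresponding expectation.

**Definition 1.** *Let $\beta\ge1$ and $M>0$. A measurable function $f:[0,1]^d\to[-M,M]$ belongs to $\mathrm{PC}(\beta,M)$ if it is locally constant outside a set $B(f)$ that, for every $0<r\le1$, can be covered by at most $\beta r^{-(d-1)}$ closed balls of diameter $r$.*

This is the class of [7]. We have made the restriction $r\le1$ explicit, since for $d\ge2$ the covering bound for large $r$ would force $B(f)$ to be empty. When $d=1$ the definition says that $B(f)$ has at most $\lfloor\beta\rfloor$ points.

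**Definition 2.** *With $\|\cdot\|$ the norm of $L_2([0,1]^d)$, the **minimax risk** is*
$$R_n=\inf\ \sup_{f\in \mathrm{PC}(\beta,M)}\mathbb E_f\|\hat f_n-f\|^2,$$
*where the infimum is over all strategies with budget $n$.*

Throughout we put
$$\nu=\sigma^2/M^2,\qquad k=\lfloor\beta\rfloor,\qquad \ell=\log\log n .$$
Lebesgue measure is $|\cdot|$, cardinality is $\#$, and $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$. A dyadic cube of *level* $j$ has side $2^{-j}$. The positive constants $c$ and $C$ depend only on $d$ and may change from line to line.

## 3 Fundamental Limits - Minimax Lower Bounds

### 3.1 Minimax Rates in the Plane

**Theorem 1.** *Let $d=2$. For all $n\ge\beta^4(1+\nu)^2$,*
$$R_n\ge c\,\beta^2\,\frac{M^2\log^2n+\sigma^2\log^3n}{n}.$$

Informally, the three logarithms arise as follows. A square $Q$ that receives $n_Q$ samples can hide an island of squared norm $M^2|Q|/n_Q$. It can also hide a patch of random signs with squared norm $\sigma^2|Q|(\log n)/n_Q$. The reason is that about $\log n$ amplitudes are possible, and each calls for a different number of repeated measurements at a point.

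Minimizing $\sum_Q|Q|/n_Q$ subject to $\sum_Qn_Q=n$ gives $(\sum_Q|Q|^{1/2})^2/n$. Around a curve of length $\beta$ there is room for disjoint squares at about $\log n$ scales, and each scale adds about $\beta$ to the last sum.

The upper bounds of [7] allow constants that depend on $f$. This freedom does not improve the rate over the class.

**Theorem 2.** *Let $d=2$. For every sequence of strategies with budgets $n=1,2,\dots$ there is a single $f\in\mathrm{PC}(\beta,M)$ such that*
$$\limsup_{n\to\infty}\frac{n}{\log^3n}\,\mathbb E_f\|\hat f_n-f\|^2\ge c\,\beta^2\sigma^2 .$$

Both theorems are proved in Appendix A.

### 3.2 Minimax Rates on the Line

A single jump between known levels can be located exponentially fast [6]. With two or more jumps of unknown size, even the parametric rate fails.

**Theorem 3.** *Let $d=1$ and $\beta\ge2$. Then*
$$\liminf_{n\to\infty}\frac{nR_n}{\log\log n}\ge(k-1)\sigma^2 .$$

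The proof, in Appendix B, hides $k-1$ nested intervals with a common endpoint and unknown lengths.

## 4 Learning Strategies

Our strategies grow a recursive dyadic partition from the top. Fix levels $j_0<J$ and visit all closed dyadic cubes of level $j_0$. On each visited cube $Q$ of level $j<J$, run a *test* that uses fresh samples and fresh randomness. The test either *splits* $Q$, in which case its $2^d$ children are visited, or *accepts* $Q$ and returns a constant $\hat c$. Visited cubes of level $J$ are accepted with $\hat c=0$.

The estimate equals $\hat c$ on each accepted cube. Its risk is
$$\sum_Q \Pr(Q\text{ is visited})\,\mathrm{err}(Q),\qquad \mathrm{err}(Q)=\mathbb E\Big[\mathbf 1\{\text{accept}\}\int_Q(\hat c-f)^2\Big], \tag{3}$$
where the expectation refers to one run of the test on $Q$. A test may thus overlook part of the boundary, provided that this adds little to the error.

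### 4.1 Strategies in Two or More Dimensions

**Comparison.** Given points $\boldsymbol x,\boldsymbol y$ and a height $h>0$, put $u(h)=\lceil32\sigma^2/h^2\rceil$. In stage $s=0,1,\dots$, take $2^su(h)$ new samples at each of the two points. The comparison ends at the first stage in which the average at $\boldsymbol x$ minus the average at $\boldsymbol y$ is less than $h/2$.

**Test with integer parameter $t\ge1$.** For $i=0,\dots,t$, let $h_i=2^{-i}M$ and draw $4^{t-i}$ pairs of independent uniform points of $Q$. Compare these pairs one after another, each at its height $h_i$. Put
$$\Gamma=4\sum_{i=0}^t4^{t-i}u(h_i).$$
If the comparisons have not all ended within a total of $2^{d+1}\Gamma$ samples, stop and split. Otherwise accept, and let $\hat c$ be the average of $\lceil4^t(1+\nu)\rceil$ new observations at independent uniform points of $Q$.

**Tree.** The procedure $\mathcal A_J$ has $j_0=0$ and last level $J$. At level $j$ it uses the test with $t=\lceil d(J-j)/4\rceil$.

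**Budget.** In epoch $J=1,2,\dots$, run four independent copies of $\mathcal A_J$, giving them one sample each in turn. The epoch ends as soon as one copy finishes, and the output of that copy becomes the current estimate. Let $\hat f_n$ be the current estimate after $n$ samples, or zero if no epoch has ended.

This strategy depends only on $d$, $M$ and $\sigma$.

**Theorem 4 (Main Active Learning Theorem).** *Let $d\ge2$. For all $\beta\ge1$ and $n\ge2$,*
$$\sup_{f\in\mathrm{PC}(\beta,M)}\mathbb E_f\|\hat f_n-f\|^2\le C\begin{cases}\beta^2\,\dfrac{M^2\log^2n+\sigma^2\log^3n}{n},&d=2,\\[3mm] \beta M^2\Big(\dfrac{\beta(1+\nu)}{n}\Big)^{1/(d-1)},&d\ge3.\end{cases}$$

The proof is in Appendix C. It applies to any i.i.d. noise with mean zero and variance at most $\sigma^2$. Theorems 1 and 4 together give (1). For $d\ge3$ the bound has the order in $n$ of the lower bound in [7, Theorem 5], which holds once $\beta$ is large enough for the class to contain the Lipschitz boundary fragments.

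### 4.2 Strategies on the Line

The constant in (2) requires a different test. Fix $\delta\in(0,1/10)$ and rescale $Q$ to $[0,1]$. The test has an integer parameter $m$, and we put $u=\lceil\delta m\rceil$.

**Endpoints.** Take $u$ samples at $1/m$ and $u$ samples at $1-1/m$, with averages $\hat c$ and $\hat c'$. Split if $(\hat c-\hat c')^2>\sqrt\ell/m$.

**Scan.** Draw $N$ uniformly from $\{u+1,\dots,u+2m\}$. Sample once at each grid point $(i-1/2)/N$, $1\le i\le N$. A *block* is a set of grid indices
$$I=\{a2^p+1,\dots,a'2^p\}\subseteq\{1,\dots,N\},$$
where $a,a',p$ are nonnegative integers and $0<a'-a\le4/\delta$. Its threshold is $h_I=(1+2\delta)\sigma\sqrt{2\ell/\#I}$.

**Inspection.** Inspect each block in stages. Stage $0$ uses the scan observations in $I$. Stage $s\ge1$ uses $2^s$ new observations at each grid point of $I$. The inspection ends at the first stage whose average is within $h_I$ of $\hat c$. If the inspections have not all ended within a total of $u$ new samples, stop and split. Otherwise accept with the value $\hat c$.

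The random grid size matters. The scan overlooks pieces of squared norm below about $2\sigma^2\ell/N$. When $N$ is nearly uniform on $[0,2m]$, the expected loss from any one piece is at most about $\sigma^2\ell/m$. The same calculation with $N=m$ gives twice as much.

**Tree and budget.** Take $j_0$ to be a large constant depending on $k$ and $\delta$, and let $J=\lceil\log_2n\rceil$. At level $j$ use the parameter $m_j$, where
$$m_{j_0}=\lfloor(1-8\delta)n2^{-j_0}\rfloor,\qquad m_j=\lfloor n2^{-j/2}\rfloor\quad(j_0<j<J).$$
If the tree would need more than $(1-\delta)n$ samples, abandon it and restart the whole strategy with budget $\lfloor\delta n\rfloor$. For budgets below a large fixed threshold, return zero.

**Theorem 5.** *Let $d=1$ and $\beta\ge2$. For every $\eta>0$, the strategy above with $\delta$ small enough satisfies*
$$\sup_{f\in\mathrm{PC}(\beta,M)}\mathbb E_f\|\hat f_n-f\|^2\le(k-1+\eta)\frac{\sigma^2\log\log n}{n}$$
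*for all large $n$.*

The proof is in Appendix D. Theorems 3 and 5 together give (2).

## 5 Final Remarks and Open Questions

The three regimes can be read from the tree. For $d\ge3$ the finest levels dominate both cost and error, and for $d=1$ the coarsest level does. In the plane a positive fraction of the levels contribute comparably.

Our strategies adapt a growing number of times, whereas those of [7] use a fixed number of steps. We do not know how many steps are needed to attain (1), nor whether $nR_n/\log^3n$ converges when $d=2$. The hard functions in Theorems 1 and 2 have many small components, so faster rates may hold on subclasses with cusp-free or connected boundaries. Finally, the error terms in our proof of (2) vanish very slowly, and we make no claim about that constant at practical sample sizes.

## A Proof of Theorems 1 and 2

We first show what can be hidden in one square. Dyadic squares are half-open in this appendix. A *grid* is a connected finite union of closed segments.

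**Lemma 1.** *Let $L\ge1$ and $p\ge3L$ be integers, and put $\epsilon=M^24^{-p}$. There is a distribution $\pi$ on finitely many functions $g:\mathbb R^2\to[-M,M]$, all vanishing outside $[0,1)^2$, with the following properties.*

*i) Each $g$ has $\|g\|^2=\epsilon$ and is locally constant outside a grid in $[0,1]^2$ of length at most $2^{-L}$.*

*ii) Suppose a strategy takes a bounded random number $N$ of samples, and $\mathbb E_0N\le(1+\nu L)4^p/96$. Then $\mathrm{TV}(P_0,P_\pi)\le1/2$, where $P_\pi=\int P_g\,\mathrm d\pi(g)$.*

*Proof.* Suppose first that $\nu L<1$. Let $g=M\mathbf 1_V$, where $V$ is a uniformly chosen dyadic square of level $p$. Its perimeter is $4\cdot2^{-p}\le2^{-L}$. The experiments under $0$ and $g$ agree until a sample falls in $V$. Hence $\mathrm{TV}(P_0,P_\pi)\le4^{-p}\mathbb E_0N\le1/48$.

Now let $\nu L\ge1$, so that $\mathbb E_0N\le\sigma^2L/(48\epsilon)$. Call the dyadic squares of level $3L$ *pixels*. Choose $i$ uniformly from $\{2L+1,\dots,3L\}$, and then a dyadic square $V$ of level $i$ uniformly. On the pixels of $V$ let $g=\pm2^i\sqrt\epsilon$, with independent fair signs, and let $g=0$ elsewhere. Then $|g|\le M$ and $\|g\|^2=\epsilon$. The pixel edges in $V$ form a grid of length
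$$2(2^{3L-i}+1)2^{-i}\le4\cdot2^{3L-2i}\le2^{-L}.$$
This proves (i).

Fix $i$ and $V$, and let $P_V$ be the mixture over the signs. Put $\theta=\theta_i=2^i\sqrt\epsilon/\sigma$. Let $N_z$ be the number of samples in pixel $z$, and define
$$\phi_V=\sum_{z\subseteq V}\mathbb E_0\big[\min(1,\theta^2N_z)^2\big].$$
Truncate the strategy by halting just before any sample that would make $\theta^2N_z>1$ for some pixel $z\subseteq V$. Under $P_0$ this halt has probability at most $\phi_V$.

In the truncated experiment, let $\tilde N_z$ be the number of samples in $z$, and let $S_z$ be the sum of their values divided by $\sigma$. The sampling rule cancels from the likelihood ratio, so
$$\frac{\mathrm d\tilde P_V}{\mathrm d\tilde P_0}=\prod_{z\subseteq V}\cosh(\theta S_z)\,e^{-\theta^2\tilde N_z/2}.$$
Under $\tilde P_0$, the running values of $S_z^2-\tilde N_z$ and of $S_z^4-6\tilde N_zS_z^2+3\tilde N_z^2$ are martingales. The horizon is bounded, so $\mathbb E_0S_z^2=\mathbb E_0\tilde N_z$ and
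$$\mathbb E_0S_z^4\le6\,\mathbb E_0[\tilde N_zS_z^2]\le6\big(\mathbb E_0\tilde N_z^2\big)^{1/2}\big(\mathbb E_0S_z^4\big)^{1/2}.$$
Thus $\mathbb E_0S_z^4\le36\,\mathbb E_0\tilde N_z^2$. We also have $\theta^2\tilde N_z\le\min(1,\theta^2N_z)$, and $\log\cosh x\ge x^2/2-x^4/12$ for all real $x$. Therefore
$$\mathrm{KL}(\tilde P_0\|\tilde P_V)\le\frac{\theta^4}{12}\sum_{z\subseteq V}\mathbb E_0S_z^4\le3\phi_V .$$
For any event $A$ of the full transcript, $A\cap\{\text{no halt}\}$ is an event of the truncated one. Pinsker's inequality then gives
$$P_0(A)-P_V(A)\le\phi_V+\sqrt{3\phi_V/2}. \tag{4}$$

It remains to average over $i$ and $V$. If $N_z\ge1$, the numbers $x_i=\theta_i^2N_z$ form a geometric sequence of ratio $4$, so
$$\sum_i4^{-i}\min(1,x_i)^2=\frac{\epsilon N_z}{\sigma^2}\sum_i\min(x_i,x_i^{-1})\le\frac{3\epsilon N_z}{\sigma^2}.$$
The average of $\phi_V$ is therefore at most $3\epsilon\,\mathbb E_0N/(\sigma^2L)\le1/16$. By (4) and Jensen's inequality, $\mathrm{TV}(P_0,P_\pi)\le1/16+\sqrt{3/32}<1/2$. □

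**The prior.** Let $\mathcal L$ be a set of positive integers such that the ranges $[L,2L)$, $L\in\mathcal L$, are disjoint. Put $\kappa=1/13$, and divide $[0,\kappa)^2$ into $k^2$ square *tiles* of side $\tau=\kappa/k$. In a tile rescaled to $[0,1)^2$, *row* $j\ge1$ is $[0,1)\times[4^{-j},2\cdot4^{-j})$, divided into $4^j$ equal squares.

For each $L\in\mathcal L$ and each square $Q$ of a row $j\in[L,2L)$, toss an independent fair coin. On heads let $f=0$ on $Q$. On tails let $f$ on $Q$ be an independent draw from Lemma 1 with $p=5L-j$, with its domain rescaled to $Q$. Let $f=0$ everywhere else.

We check that $f\in\mathrm{PC}(\beta,M)$. Let $B(f)$ be the union of the grids and the bottom edges of the tiles. Rows accumulate only at these edges, so $f$ is locally constant outside $B(f)$.

If $\tau\le r\le1$, cover all of $[0,\kappa]^2$ by $\lceil\sqrt2\kappa/r\rceil^2$ balls of diameter $r$. This number is either $1$ or at most $8\kappa^2/r^2\le8\kappa k/r$. In both cases it is at most $\beta/r$.

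If $r<\tau$, put $\rho=r/\tau$ and work in a rescaled tile, with balls of diameter $\rho$.

- The bottom edge and the rows with $4^{-j}\le\rho/4$ lie in $[0,1]\times[0,\rho/2]$. This strip needs at most $3/\rho$ balls.
- The other rows contain at most $6/\rho$ squares, whose grids have total length at most $\sum_{L\ge1}L2^{-L}=2$. A grid of length $\lambda$ is traced by a closed path of length $2\lambda$, so it needs at most $1+2\lambda/\rho$ balls. These grids therefore need at most $10/\rho$ balls.

The total over all tiles is at most $13k^2/\rho=k/r\le\beta/r$, as required.

**The Bayes risk.** Fix $L\in\mathcal L$ and put
$$n_L=\frac{k^2L(1+\nu L)4^{5L}}{384},\qquad e_L=\frac{\kappa^2M^2L\,4^{-5L}}{32}.$$
For a square $Q$ of a row $j\in[L,2L)$, let $w_Q=4^{-j}$ and $z_Q=\frac14M^2\tau^24^{-5L}w_Q$. Summing over these squares gives $\sum w_Q=k^2L$ and $\sum z_Q=8e_L$. Define the truncated loss
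$$Z_L=\sum_Q\min\Big(z_Q,\int_Q(\hat f_n-f)^2\Big)\le\min\big(8e_L,\ \|\hat f_n-f\|^2\big).$$
We claim that, with the expectation also taken over the prior,
$$\mathbb EZ_L\ge e_L\qquad\text{for every strategy with budget } n\le n_L. \tag{5}$$

Let $N_Q$ be the number of samples in $Q$. Call $Q$ *light* if $\mathbb EN_Q\le(1+\nu L)4^{5L}w_Q/192$. Since $\sum N_Q\le n_L$, the squares that are not light have total weight at most $k^2L/2$. Hence $\sum_{Q\text{ light}}z_Q\ge4e_L$.

Fix a light square $Q$. The values of $f$ outside $Q$ are independent of those inside, so the observations outside $Q$ can be generated from an enlarged seed. After rescaling, we obtain a strategy as in Lemma 1, with $\mathbb E_0N\le2\mathbb EN_Q$. Thus $\mathrm{TV}(P_0,P_\pi)\le1/2$.

Let $A=\{\int_Q\hat f_n^2\ge z_Q\}$. On heads, the loss on $Q$ is at least $z_Q$ when $A$ occurs. On tails $\int_Qf^2=4z_Q$, so the loss is at least $z_Q$ when $A$ fails. The square $Q$ therefore contributes at least $\frac12z_Q(P_0(A)+P_\pi(A^c))\ge z_Q/4$ to $\mathbb EZ_L$. This proves (5).

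**Conclusion for Theorem 1.** Let $L$ be the least positive integer with $n_L\ge n$, and take $\mathcal L=\{L\}$. We have $n_L\le4^6n$, because $n_1\le3n$ and $n_L\le4^6n_{L-1}$ for $L\ge2$. Also
$$n\le n_L\le\beta^2(1+\nu)4^{6L}\le\sqrt n\,4^{6L},$$
so $L\ge c\log n$. By (5) and $k\ge\beta/2$,
$$R_n\ge e_L\ge\frac{e_Ln_L}{4^6n}\ge c\,\beta^2\,\frac{M^2L^2+\sigma^2L^3}{n}.$$

**Conclusion for Theorem 2.** Take $\mathcal L=\{1,2,4,8,\dots\}$, and define $Z_L$ using the strategy with budget $\lfloor n_L\rfloor$. The functions $f\mapsto\mathbb E_fZ_L/e_L$ take values in $[0,8]$ and have prior mean at least $1$. By the reverse Fatou lemma, some $f$ satisfies $\limsup_{L\in\mathcal L}\mathbb E_fZ_L/e_L\ge1$. The result follows because $e_Ln_L\ge c\beta^2\sigma^2L^3$ and $\log n_L\sim5L\log4$. □

## B Proof of Theorem 3

Fix $\delta\in(0,1/2)$ and put
$$r=k-1,\quad q=\lceil\log n\rceil,\quad K=\lceil\ell\rceil,\quad G=\lfloor(\log n)^{1-\delta}\rfloor,\quad H=rG+2,\quad w_j=q^{-j}.$$
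Since $KH\log q=o(\log n)$, we have $w_{KH}=n^{-o(1)}$.

Let $\mu$ be the counting measure of the sample locations, with multiplicity. For $a>0$ and $b\in\{0,\dots,K-1\}$ define
$$U_b(a)=\big\{x\in[0,1):\ \mu([x,x+w_j))>(1+\delta)aw_j\ \text{ for some } bH<j<(b+1)H\big\}.$$
The next lemma limits the size of these sets for every design.

**Lemma 2.** *For large $n$ and every $\mu$ of mass at most $n$,*
$$\frac1K\sum_{b=0}^{K-1}\int_0^{2n}|U_b(a)|\,\mathrm da\le n+2n\Big(\frac1q+\frac4{\delta K}\Big).$$

*Proof.* Partition $[0,1)$ into half-open intervals of length $w_{bH}$, called $b$-cells. Let $\psi_b$ equal $\mu(I)/|I|$ on each $b$-cell $I$. Fix $a$ and put $F_b=(\psi_{b+1}-a)_+\mathbf 1\{\psi_b\le a\}$. On each $b$-cell $I$,
$$\int_IF_b\le\int_I\min(\psi_b,a)-\int_I\min(\psi_{b+1},a).$$
Indeed, equality holds if $\psi_b\le a$ on $I$. Otherwise the left side is zero and the right side is nonnegative. Summing over $I$ and $b$ gives $\sum_b\int F_b\le a$.

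Suppose that $x\in U_b(a)$, that $\psi_b(x)\le a$, and that $x$ is not in the last fraction $1/q$ of its $b$-cell. The window $[x,x+w_j)$ witnessing $x\in U_b(a)$ then lies in that cell. Let $W$ be the union of the $(b+1)$-cells meeting this window. It lies in the same $b$-cell, and $|W|\le(1+2/q)w_j$. For large $n$,
$$\int_WF_b\ge\mu(W)-a|W|\ge\delta a|W|/2 .$$
There are finitely many such intervals $W$. Some subfamily has the same union and covers each point at most twice. The union thus has measure at most $4(\delta a)^{-1}\int F_b$. It follows that
$$\frac1K\sum_b|U_b(a)|\le\frac1K\sum_b|\{\psi_b>a\}|+\frac1q+\frac4{\delta K}.$$
Now integrate in $a$, using $\int_0^\infty|\{\psi_b>a\}|\,\mathrm da=\int\psi_b\le n$. □

Consider a strategy with maximal risk $R$. We may assume that $R\le k\sigma^2\ell/n$. Fix $b$, $a\in[\delta n,2n]$ and $x\in[0,1-1/q]$. All $o(1)$ terms below are uniform in these choices and in the strategy. Put
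$$T=2(1-\delta)\log G,\qquad D=(1+\delta)a,\qquad \epsilon=\sigma^2T/D,\qquad h_j=\sqrt{\epsilon/w_j}.$$

**The prior.** For $i=1,\dots,r$, choose $j_i$ independently and uniformly from the $i$th *group* of levels $\{bH+(i-1)G+1,\dots,bH+iG\}$. Define
$$g=\sum_{i=1}^rh_{j_i}\mathbf 1_{[x,\,x+w_{j_i})},\qquad g'=\sum_{i=1}^rh_{j_i}\mathbf 1_{[x+w_{j_i}/q,\,x+w_{j_i})}.$$
The function $g$ has at most $k$ jumps, and $|g|\le n^{-1/2+o(1)}$. So it belongs to the class for large $n$. Its terms are nonnegative, so $\|g\|^2\ge r\epsilon$.

**Comparison with the zero function.** Truncate the strategy by halting just before some window $[x,x+w_j)$, $bH<j<(b+1)H$, would contain more than $Dw_j$ samples. This halt occurs exactly when $x\in U_b(a)$ for the original strategy. We show that the truncated laws satisfy
$$\mathrm{TV}\big(\tilde P_0,\ \mathbb E_{j_1,\dots,j_r}\tilde P_g\big)=o(1). \tag{6}$$

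First, $g-g'=\sum_ih_{j_i}\mathbf 1_{[x,\,x+w_{j_i}/q)}$, and each interval in this sum is one of the restricted windows. By the chain rule and the Cauchy–Schwarz inequality,
$$\mathrm{KL}(\tilde P_g\|\tilde P_{g'})\le\frac r{2\sigma^2}\sum_ih_{j_i}^2\,\frac{Dw_{j_i}}{q}=\frac{r^2T}{2q}=o(1).$$
By Pinsker's inequality, it suffices to prove (6) with $g'$ in place of $g$.

The intervals $[x+w_{j+1},x+w_j)$ are disjoint. Under $0$ or $g'$, the truncated experiment can be simulated from a table holding $\lfloor Dw_j\rfloor$ observations from the interval of each level $j$ in the groups, together with pure noise for all other locations. It is therefore enough to compare the laws of the table.

The $r$ groups of the table are independent under both laws. For one group, the likelihood ratio of the mixture is $\bar\Lambda=G^{-1}\sum_j\Lambda_j$, where $\Lambda_j=\exp(\theta_jZ_j-\theta_j^2/2)$. Under the zero function the $Z_j$ are independent standard Gaussians, and $\theta_j^2=h_j^2\lfloor Dw_j\rfloor/\sigma^2\le T$. Hence
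$$\mathbb E_0\Lambda_j^{1+\delta}\le e^{\delta(1+\delta)T/2}=G^{\delta-\delta^3}.$$
The von Bahr–Esseen inequality [3] states that $\mathbb E|\sum\xi_j|^p\le2\sum\mathbb E|\xi_j|^p$ for independent centered $\xi_j$ and $1\le p\le2$. It gives $\mathbb E_0|\bar\Lambda-1|^{1+\delta}\le4G^{-\delta^3}=o(1)$. Adding the total variation distances of the $r$ groups proves (6).

**The risk.** Let $E_x$ be the event that $x\notin U_b(a)$ and $\int_x^{x+1/q}\hat f_n^2\le\delta^2r\epsilon$. It is an event of the truncated transcript. On it, $\|\hat f_n-g\|^2\ge(1-\delta)^2r\epsilon$. By (6),
$$P_0(E_x)\le\frac R{(1-\delta)^2r\epsilon}+o(1)=\lambda a+o(1),\qquad\text{where }\ \lambda=\frac{(1+\delta)R}{(1-\delta)^2r\sigma^2T}.$$
The zero function belongs to the class, so $\mathbb E_0\|\hat f_n\|^2\le R=O(\epsilon)$. Markov's inequality gives
$$\int_0^{1-1/q}P_0\Big(\int_x^{x+1/q}\hat f_n^2>\delta^2r\epsilon\Big)\mathrm dx\le\frac R{q\delta^2r\epsilon}=o(1).$$
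Integrating over $x$, we conclude that $\mathbb E_0|U_b(a)|\ge1-\lambda a-o(1)$.

Now average over $b$ and integrate over $a\in[\delta n,2n]$. By Lemma 2,
$$(2-\delta)n-2\lambda n^2\le n+o(n),$$
so $2\lambda n\ge1-\delta-o(1)$. Since $T\sim2(1-\delta)^2\ell$, this yields
$$\frac{nR}{\ell}\ge\frac{(1-\delta)^5}{1+\delta}\,r\sigma^2-o(1).$$
Let $n\to\infty$ and then $\delta\to0$. □

## C Proof of Theorem 4

**Lemma 3.** *The test of Section 4.1 with parameter $t$ uses at most $C4^t(1+\nu t)$ samples. If $f$ is constant on $Q$, it splits with probability at most $2^{-d-1}$. For every measurable $f$ with $|f|\le M$, it has $\mathrm{err}(Q)\le5M^24^{-t}|Q|$.*

*Proof.* The sample bound follows from $u(h_i)\le1+32\nu4^i$.

Imagine every comparison run without the cap on samples. In stage $s$, Chebyshev's inequality shows that the difference of averages deviates from $f(\boldsymbol x)-f(\boldsymbol y)$ by $h/2$ or more with probability at most $8\sigma^2/(2^su(h)h^2)\le2^{-s-2}$. This has two consequences.

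- If $f(\boldsymbol x)=f(\boldsymbol y)$, stage $s$ is reached with probability at most $4^{-s}$. The expected number of samples is then at most $4u(h)$.
- If $f(\boldsymbol x)-f(\boldsymbol y)\ge h$, the probability that the comparison ever ends is at most $\sum_s2^{-s-2}=1/2$.

When $f$ is constant on $Q$, the expected total is at most $\Gamma$. Markov's inequality gives the bound on the probability of a split.

For general $f$, let $\Delta=f(\boldsymbol X)-f(\boldsymbol X')$, with $\boldsymbol X,\boldsymbol X'$ independent and uniform on $Q$. Put $p_i=\Pr(\Delta\ge h_i)$ and $S=\sum_i4^{t-i}p_i$. Acceptance requires all comparisons to end, so
$$\Pr(\text{accept})\le\prod_i(1-p_i/2)^{4^{t-i}}\le e^{-S/2}.$$
Let $v$ be the variance of $f(\boldsymbol X)$. By symmetry, $v=\mathbb E[\Delta_+^2]$. Since $\Delta\le2M$,
$$\Delta_+^2\le h_t^2+4\sum_{i=0}^th_i^2\mathbf 1\{\Delta\ge h_i\},$$
and therefore $v\le M^24^{-t}(1+4S)$. As $(1+4S)e^{-S/2}\le4$, we get $v\Pr(\text{accept})\le4M^24^{-t}$.

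Given acceptance, $\hat c$ is unbiased for the mean of $f$ on $Q$. Its variance is at most $(M^2+\sigma^2)/(4^t(1+\nu))=M^24^{-t}$. Adding the two contributions proves the lemma. □

**One tree.** A ball of diameter $2^{-j}$ meets at most $3^d$ closed dyadic cubes of level $j$. So at most $3^d\beta2^{j(d-1)}$ of these cubes meet $B(f)$. On each of the others $f$ is constant, by connectedness.

Let $v_j$ be the expected number of visited cubes of level $j$. Then $v_0=1$, and Lemma 3 gives $v_{j+1}\le6^d\beta2^{j(d-1)}+v_j/2$. By induction, $v_j\le2\cdot6^d\beta2^{j(d-1)}$.

Write $i=J-j$. By (3) and Lemma 3, the risk of $\mathcal A_J$ and its expected number of samples are at most
$$C\beta M^22^{-J}\sum_{i=0}^J2^{-i(d/2-1)}\qquad\text{and}\qquad C\beta2^{J(d-1)}\sum_{i=1}^J2^{-i(d/2-1)}(1+\nu i),$$
respectively. They are therefore bounded by $e_J$ and $c_J$, where, for a fixed $C\ge1$,
$$\begin{aligned}e_J&=C\beta M^2J2^{-J},& c_J&=C\beta2^JJ(1+\nu J)&&\text{if }d=2,\\ e_J&=C\beta M^22^{-J},& c_J&=C\beta(1+\nu)2^{J(d-1)}&&\text{if }d\ge3.\end{aligned}$$

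**The epochs.** Imagine all copies run to completion, independently of one another. For $a\in\{1,2,3,4\}$, let $T_J^{(a)}$ be the least number of samples used by the three copies of $\mathcal A_J$ other than copy $a$. Markov's inequality gives $\Pr(T_J^{(a)}>x)\le(c_J/x)^3$, and hence $\mathbb E[(T_J^{(a)})^2]\le3c_J^2$. For every $a$, epoch $J$ uses at most $4T_J^{(a)}$ samples.

If $\hat f_n$ is the output of copy $a$ of epoch $J$, then epoch $J+1$ has not ended, so $4\sum_{i\le J+1}T_i^{(a)}>n$. This last event is independent of that copy. By the Minkowski and Markov inequalities, its probability is at most
$$\frac{48}{n^2}\Big(\sum_{i\le J+1}c_i\Big)^2\le\frac{Cc_J^2}{n^2}.$$
The probability that no epoch has ended is at most $48c_1^2/n^2$, and the loss in that case is at most $M^2\le2e_1$. Summing over $J$ and $a$,
$$\mathbb E_f\|\hat f_n-f\|^2\le C\sum_{J\ge1}e_J\min(1,c_J^2/n^2).$$

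Let $J^*$ be the first index with $c_J\ge n$. The terms with $J\ge J^*$ sum to at most $4e_{J^*}$. The product $e_Jc_J$ is nondecreasing and $c_{J+1}\ge2c_J$. So the terms with $J<J^*$, if there are any, sum to at most $2e_{J^*-1}\le4e_{J^*}$. The risk is thus at most $Ce_{J^*}$.

For $d=2$, use $e_{J^*}\le e_{J^*}c_{J^*}/n$ and $J^*\le\lceil\log_2n\rceil$. For $d\ge3$, use $e_{J^*}\le e_{J^*}(c_{J^*}/n)^{1/(d-1)}$. These give the two stated bounds. □

## D Proof of Theorem 5

Put $\gamma=(1+\delta)^2(1+2\delta)^2/(1-\delta)^2$. The $o(\cdot)$ and $O(\cdot)$ terms below may depend on $\delta,k,M,\sigma$. They are uniform in $f$, $Q$ and $m$.

**Lemma 4.** *Let $n$ be large and $n^{1/3}\le m\le n$. The test of Section 4.2 has the following properties.*

*i) It uses at most $3m$ samples, and at most $(1+5\delta)m$ in expectation.*

*ii) If $f$ is constant on $Q$, it splits with probability $o(1)$.*

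*iii) If the interior of $Q$ contains $k_Q$ points of $B(f)$, then*
$$\mathrm{err}(Q)\le\big(\gamma(k_Q-1)_++o(1)\big)\frac{\sigma^2\ell\,|Q|}{m}.$$

*Proof.* Rescale $Q$ to $[0,1]$. The test uses at most $N+3u$ samples, which gives (i).

We need two facts about blocks. For each $p\le\log_2N$ there are at most $(4/\delta)N2^{-p}$ blocks, each of size at most $(4/\delta)2^p$. Hence
$$\sum_I\#I=O(m\log n). \tag{7}$$
Also, any $t\ge1$ consecutive indices contain a block of size at least $(1-\delta)t$. To see this, take the least $p\ge0$ with $t\le4\cdot2^p/\delta$. If $p=0$, the indices already form a block. Otherwise, trimming both ends to align with multiples of $2^p$ removes fewer than $2^{p+1}<\delta t$ indices.

For (ii), let $f\equiv f_0$. By Chebyshev's inequality, with probability $1-o(1)$ the endpoint step does not split and $|\hat c-f_0|\le\delta\sigma\sqrt{2\ell/(3m)}$. Condition on such an outcome and on $N$.

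Since $\#I\le3m$, an inspection passes a stage without ending only if that stage's average differs from $f_0$ by at least $(1+\delta)\sigma\sqrt{2\ell/\#I}$. By the Gaussian tail bound, this has probability at most $\zeta=2(\log n)^{-1-\delta}$. The stages of one inspection are independent. By (7), the expected number of new samples required by all inspections is at most
$$\sum_I\#I\sum_{s\ge1}(2\zeta)^s=O\big(m(\log n)^{-\delta}\big).$$
Markov's inequality shows that this number exceeds $u$ with probability $o(1)$.

For (iii), call the components $A$ of $(0,1)\setminus B(f)$ *pieces*, and let $f_A$ be the value of $f$ on $A$. The loss upon acceptance is $\sum_Ae_A$, where $e_A=|A|(f_A-\hat c)^2$.

A piece with $|A|\le1/(\delta^2m)$ has $\mathbb Ee_A\le(4M^2+\sigma^2)|A|=O(1/m)$. If the leftmost piece is longer than this, it contains $1/m$, so $\mathbb Ee_A\le\sigma^2/u$. If the rightmost piece is longer than this, it contains $1-1/m$. Upon acceptance it then has $e_A\le2(f_A-\hat c')^2+2\sqrt\ell/m$, and the right side has mean $O(\sqrt\ell/m)$. All these pieces together contribute $o(\ell/m)$.

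At most $(k_Q-1)_+$ pieces remain. Fix one of them, $A$, and condition on the endpoint step and on $N$. Since $N|A|\ge1/\delta$, the piece contains at least $N|A|-1\ge(1-\delta)N|A|$ grid points. It therefore contains the grid points of a block $I$ with $\#I\ge(1-\delta)^2N|A|$. Put $\Delta=|f_A-\hat c|$. There are two cases.

Suppose that $\Delta\ge(1+\delta)h_I$. The inspection of $I$ can end only if some stage average differs from $f_A$ by at least $\Delta-h_I\ge\delta\Delta/2$. By Chebyshev's inequality, summed over the stages, this has probability at most $8\sigma^2/(\delta^2\Delta^2\#I)$. The contribution of this case is thus at most $8\sigma^2|A|/(\delta^2\#I)=O(1/m)$.

Suppose instead that $\Delta<(1+\delta)h_I$. Then $Ne_A<2\gamma\sigma^2\ell$. The variable $N$ is independent of $e_A$, and $\Pr(N<x)\le x/(2m)$ for all $x>0$. The contribution of this case is thus at most
$$\mathbb E\big[e_A\mathbf 1\{Ne_A<2\gamma\sigma^2\ell\}\big]\le\frac{\gamma\sigma^2\ell}{m}.$$
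Summing over the pieces proves (iii). □

**One tree.** First let the tree run to completion, ignoring the budget. For large $n$, every $m_j$ lies in $[n^{1/3},n]$. At each level, at most $2k$ closed dyadic intervals meet $B(f)$. The expected numbers $v_j$ of visited intervals therefore satisfy $v_{j_0}=2^{j_0}$ and $v_{j+1}\le4k+o(1)v_j$. Hence $v_j\le5k$ for all $j>j_0$ when $n$ is large.

At level $j_0$ we have $\sum_Q(k_Q-1)_+\le k-1$. By (3) and Lemma 4, the risk of the tree is at most
$$\Big(\frac{\gamma(k-1)}{1-8\delta}+Ck^22^{-j_0/2}+o(1)\Big)\frac{\sigma^2\ell}n+\frac{5kM^2}n. \tag{8}$$
The term with $2^{-j_0/2}$ comes from the levels $j_0<j<J$, and the last term comes from level $J$.

The number of samples used at level $j_0$ is a sum of $2^{j_0}$ independent variables, each at most $3n2^{-j_0}$. Its mean is at most $(1+5\delta)(1-8\delta)n\le(1-3\delta)n$. The deeper levels use at most $Ckn2^{-j_0/2}$ samples in expectation. By the Chebyshev and Markov inequalities, the total exceeds $(1-\delta)n$ with probability at most
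$$9\cdot2^{-j_0}/\delta^2+Ck2^{-j_0/2}/\delta .$$
Choose $j_0$ so that this is at most $\delta^2$, and so that $Ck^22^{-j_0/2}\le\delta$ in (8).

**The restart.** Let $\rho_n$ be the maximal risk of the full strategy, divided by $\sigma^2\ell/n$. A restart has probability at most $\delta^2$ and uses fresh samples. So for large $n$,
$$\rho_n\le\frac{\gamma(k-1)}{1-8\delta}+\delta+o(1)+2\delta\,\rho_{\lfloor\delta n\rfloor}.$$
Since $2\delta<1$, the sequence $\rho_n$ is bounded, and
$$\limsup_{n\to\infty}\rho_n\le\frac1{1-2\delta}\Big(\frac{\gamma(k-1)}{1-8\delta}+\delta\Big).$$
The right side tends to $k-1$ as $\delta\to0$. □
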